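\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\overline{v}}

\title{Optimal Weight Functions for Quasi-Proportional Auctions with a Common Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the asymptotically optimal weight function for a winners-pay quasi-proportional auction among $n$ bidders with a common value. The value has an arbitrary bounded, nondegenerate prior $F$, and revenue is evaluated in the worst equilibrium of the worst information structure. The best weight function falls short of the expected value by $(C(F)+o(1))/\ln n$, where $C(F)$ solves a one-dimensional variational problem. The optimal shape is unique. For a log-concave prior, its steepness at each bid is proportional to the square root of the prior density. If only the range of values is known, exponential weights are asymptotically optimal for absolute loss, and power weights for relative loss when the range excludes zero. We also show that every symmetric, monotone winners-pay auction, with a finite bid set or a continuous allocation rule on a compact one, loses at least $(C(F)/4-o(1))/\ln n$. So quasi-proportional auctions are asymptotically within a factor of four of the best such auction, for every prior.
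\end{abstract}

\section{Introduction}

A quasi-proportional auction \cite{tullock80,kelly97} divides an item among $n$ bidders using a weight function $f$. At bids $\bb=(b_1,\ldots,b_n)$, the share of bidder $i$ is
\begin{equation}\label{eq_qp}
a_i(\bb)=\frac{f(b_i)}{\sum_j f(b_j)}.
\end{equation}
Under the winners-pay rule a bid is a price per unit, so a bidder with value $v$ has utility
\begin{equation}\label{eq_u}
u_i(v,\bb)=(v-b_i)\,a_i(\bb).
\end{equation}

Mirrokni et al.\ \cite{mmn10} analyze revenue for concave weight functions, and Wen et al.\ \cite{wen15} do so for all powers $x^p$. Nguyen and Vojnovi\'c \cite{nguyen10} study allocations based on ratios of bids. Bax, Li, and Wen \cite{bax15} introduce the weights $e^{cx}-1$ and compare them numerically with powers. They ask which weight function is best in a wider class, how to choose it with limited information, how it depends on the number of bidders, and whether the auctioneer should enter a bid as a substitute for a reserve price. These papers study equilibria in which bidders know one another's private values.

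We answer those questions for large auctions with a \emph{common value}, making no assumption about what the bidders know. The value has a prior $F$ with lowest and highest possible values $0\le\vl<\vh<\infty$. The \emph{loss} of an auction is the expected value minus the expected revenue, in the worst equilibrium of the worst information structure. Define
\begin{equation}\label{eq_C}
C(F)=\min_{h}\ \int h\,dF\ \cdot\int_{\vl}^{\vh}\frac{dx}{h(x)},
\end{equation}
where $h$ ranges over positive convex functions on $(\vl,\vh)$. Let $h_F$ be the minimizer with $\int dx/h_F=1$. Our results are as follows. The first two concern auctions with a compact bid set and a continuous allocation rule, which includes every rule on a finite bid set.

\begin{enumerate}
\item \textbf{The Optimal Weight Function.} The least loss of a quasi-proportional auction is $(C(F)+o(1))/\ln n$, with or without an auctioneer's bid. Weight functions that attain it must satisfy
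\[
\frac{f(y)}{f(x)}=n^{\int_x^y dt/h_F(t)+o(1)}\qquad(\vl<x<y<\vh).
\]
See Theorem \ref{main}.
\item \textbf{All Symmetric Monotone Auctions.} Any winners-pay auction that treats bidders symmetrically, and never lowers a bidder's share for a higher bid, loses at least $(C(F)/4-o(1))/\ln n$. This holds even if it depends on $F$ and withholds part of the item. See Theorem \ref{general}.
\item \textbf{Exponentials and Powers.} For every prior on $[0,1]$ and every $n$, weights $e^{cx}$ with $c=1+W(n)$ lose at most $1/W(n)$, where $W(n)\sim\ln n$ is the Lambert function. Among quasi-proportional auctions, this is asymptotically the best prior-free bound. Powers play the same role for relative loss when $\vl>0$. See Corollaries \ref{exp} and \ref{priorfree}.
\item \textbf{The Weight of a Zero Bid.} For one fixed prior on $\{0,1\}$, every continuous convex weight function that vanishes exactly at zero, including $e^{cx}-1$, loses at least a seventh of the expected value for every $n$. See Theorem \ref{zero}.
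\end{enumerate}

Why measure revenue this way? An auctioneer rarely knows what bidders know about the item or about each other, and with a common value this matters a great deal. Bergemann, Brooks, and Morris \cite{bbm17,bbm19} compute the worst-case revenue of the first-price auction and show that it is the best among the standard formats. Its loss does not vanish as $n$ grows. (Zhang \cite{zhang26} extends this to coarse equilibria.) Du \cite{du18} gives a mechanism whose loss does vanish, and Brooks and Du \cite{bd21} find optimal mechanisms, with loss $O(1/\sqrt n)$. Brooks, Du, and Zhang \cite{bdz25} obtain vanishing loss with market orders. In those mechanisms a bidder does not name the price they pay. Our results determine, within a factor of four, what is possible when bidders do name it and the rule is symmetric and monotone. The loss still vanishes, but the best rate is $1/\ln n$.

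We borrow several tools. Bounding revenue by small upward deviations, and the duality in Lemma \ref{dual}, come from \cite{du18,bd21,bd24}. Reading dual multipliers as a Markov chain goes back to Myerson \cite{myerson97}. The convex function in that lemma resembles the price function of Dworczak and Martini \cite{dm19}. Games with one informed bidder are studied in \cite{emw83}, and exponential weights are used to limit each participant's influence in \cite{mt07}.

\section{Equilibria and Revenue}

A \emph{winners-pay auction} has a compact set of bids $B\subset[0,\infty)$ with $\min B\le\vl$, and a continuous allocation rule $a:B^n\to[0,1]^n$ with $\sum_i a_i\le1$. Utilities are given by \eqref{eq_u}, and revenue is $R(\bb)=\sum_i b_ia_i(\bb)$. The bid $\min B$ never gives negative utility, so participation is voluntary. An option to stay out can be modeled as an isolated zero bid with no allocation. Throughout, $n\ge2$.

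An auction is \emph{symmetric} if permuting the bids permutes the allocations, and \emph{monotone} if each $a_i$ is nondecreasing in $b_i$. It is \emph{quasi-proportional} if
\[
a_i(\bb)=\frac{f(b_i)}{r+\sum_j f(b_j)}
\]
for a nondecreasing $f\ge0$ and a constant $r\ge0$. Here $r$ is the weight of the auctioneer's own bid. If the denominator is zero, nothing is allocated.

An \emph{equilibrium} is a joint distribution of $(v,\bb)$ under which no bidder $i$ gains in expectation by replacing $b_i$ with a measurable function of $b_i$. These are the Bayes correlated equilibria. They are exactly the outcomes of Bayes--Nash equilibria, as the bidders' information ranges over all possibilities \cite{bm16}. The loss of an equilibrium is $\E[v-R(\bb)]$. The \emph{loss} $\ell$ of an auction is the supremum over equilibria in which $v$ has distribution $F$. In any equilibrium with values at least $\vl$,
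\begin{equation}\label{eq_ir}
\E u_i\ge0\ \text{ for all } i,\qquad\text{and}\qquad \E[v-R]\ge\sum_i\E u_i.
\end{equation}

We begin with an upper bound on the loss. It describes $f$ through the ratio $g=f/f'$, which is the amount by which a bidder with a small share shades their bid.

\begin{theorem}\label{upper}
Let $g$ be positive, convex, and $\lambda$-Lipschitz on $B=[\vl,\vh]$, with $\lambda\le1$. Use allocation \eqref{eq_qp} with $f(x)=\exp\int_{\vl}^x dt/g(t)$. For any prior supported in $[\vl,\vh]$, every equilibrium has
\[
\E[v-R]\le \E g(v)+\lambda\max g+\frac{1+\lambda}{n}\max_{x\in B}\,(\vh-x)f(x).
\]
\end{theorem}

\begin{proof}
The derivative of $u_i$ with respect to $b_i$ is
\[
u_i'=a_i\left[\frac{(v-b_i)(1-a_i)}{g(b_i)}-1\right].
\]
Let $\rho\ge0$ be bounded and measurable, and let bidder $i$ replace $b_i$ by $\min(b_i+\eta\rho(b_i),\vh)$. Divide the equilibrium condition by $\eta$ and let $\eta\downarrow0$. Dominated convergence gives $\E[\rho(b_i)u_i'\mathbf 1\{b_i<\vh\}]\le0$. Since $u_i'\le0$ when $b_i=\vh$, we may drop the indicator.

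Let $g'$ be the right derivative of $g$ (the left derivative at $\vh$), and let $k=1-g'\in[0,1+\lambda]$. Take $\rho=gk$ and sum over bidders:
\begin{equation}\label{eq_foc}
\E\sum_i a_i\,k(b_i)\bigl(v-b_i-g(b_i)\bigr)\le \E\sum_i a_i^2\,k(b_i)(v-b_i).
\end{equation}
All weights are at least one, so $a_i\le f(b_i)/n$. Since $\sum_ia_i=1$, the right side is at most the last term in the theorem.

By convexity, $g(v)\ge g(b)+g'(b)(v-b)$, so
\[
v-b-g(v)\le k(b)\bigl(v-b-g(b)\bigr)+\lambda\max g.
\]
Set $b=b_i$, multiply by $a_i$, sum over $i$, take expectations, and apply \eqref{eq_foc}.
\end{proof}

The proof works because the share gained by raising a bid is nearly proportional to the share already held. The gain therefore arrives in the same states as the existing share, and raising the bid brings almost no additional winner's curse.

\begin{corollary}\label{exp}
Let $B=[0,1]$ and $f(x)=e^{cx}$, with $c=1+W(n)$ and $W(n)e^{W(n)}=n$. For every prior on $[0,1]$, the loss is at most $1/W(n)$.
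\end{corollary}

\begin{proof}
Take $g=1/c$ and $\lambda=0$. The maximum of $(1-x)e^{cx}$ is $e^{c-1}/c$, so the bound is $(1+e^{c-1}/n)/c=1/W(n)$.
\end{proof}

\section{Optimal Weight Functions}\label{sec_opt}

Theorem \ref{upper} suggests a tradeoff. The loss is about $\int g\,dF$, as long as the total growth $\int dx/g$ of $\ln f$ stays below $\ln n$. This section shows that no weight function escapes that tradeoff.

Let $\mathcal H$ be the set of positive convex functions on $(\vl,\vh)$. Extend each to the endpoints by its limits, which may be zero or infinite. Define $C(F)$ as the infimum of the product in \eqref{eq_C} over $\mathcal H$. The choice $h=1$ gives $C(F)\le\vh-\vl$. An \emph{inner interval} is a compact subinterval of $(\vl,\vh)$.

\begin{lemma}\label{compact}
Let $h_1,h_2,\ldots$ be nonnegative convex functions on $[\vl,\vh]$ with $\limsup\int h_k\,dF\le A<\infty$.
\begin{enumerate}
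\item[(a)] On each inner interval, the $h_k$ and their Lipschitz constants are eventually uniformly bounded.
\item[(b)] Suppose also that $\limsup\int_I dx/h_k\le K<\infty$ for every inner interval $I$. Then every subsequence has a further subsequence that converges uniformly on inner intervals to some $h\in\mathcal H$ with $\int h\,dF\le A$ and $\int dx/h\le K$. In particular, $AK\ge C(F)$.
\item[(c)] $C(F)>0$, and exactly one $h_F\in\mathcal H$ has $\int dx/h_F=1$ and $\int h_F\,dF=C(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A convex function is at least $h(x)$ everywhere on one side of $x$. So for $h\ge0$,
\begin{equation}\label{eq_local}
h(x)\min\bigl\{F([\vl,x]),F([x,\vh])\bigr\}\le\int h\,dF.
\end{equation}
The minimum is bounded away from zero on inner intervals. This bounds the $h_k$ there. Convexity and nonnegativity on a slightly larger interval bound their slopes, proving (a).

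For (b), Arzel\`a--Ascoli gives a subsequence with a convex limit $h\ge0$ on $(\vl,\vh)$. Extend $h$ by its limits. Extrapolating chords of $h_k$ shows that $h\le\liminf h_k$ at the endpoints. Fatou's lemma now gives both integral bounds. An interior zero of the locally Lipschitz function $h$ would make $\int dx/h$ infinite, so $h\in\mathcal H$.

For (c), apply (b) to a minimizing sequence scaled so that $\int dx/h_k=1$. The limit is a minimizer, and \eqref{eq_local} gives $C(F)>0$. If there were two normalized minimizers, their average would have the same $\int h\,dF$ and a strictly smaller $\int dx/h$.
\end{proof}

Next we attach a convex function $g$ to an arbitrary symmetric auction. A \emph{generator} on a finite set is a matrix $L$ with nonnegative off-diagonal entries and zero row sums.

\begin{lemma}\label{dual}
Consider a symmetric winners-pay auction with loss $\ell$, and let $\eta>0$. There is a finite set $B'\subseteq B$, containing $\min B$ and any prescribed finite set of bids, a generator $L$ on $B'$, and a positive convex function $g$ on $[\vl,\vh]$, such that $\int g\,dF\le\ell+\eta$ and
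\begin{equation}\label{eq_dual}
v-R(\bb)-\sum_i\sum_{s\in B'}L(b_i,s)\,u_i(v,s,\bb_{-i})\le g(v)
\end{equation}
for all $v\in[\vl,\vh]$ and $\bb\in(B')^n$. When bids are restricted to $B'$, every equilibrium, for every prior supported in $[\vl,\vh]$, has loss at most $\E g(v)$.
\end{lemma}

\begin{proof}
Take increasing finite sets $B_k\subseteq B$ that contain the required bids and have dense union. Take an equilibrium with prior $F$ for each restricted auction. Any weak limit of these satisfies
\[
\E\bigl[\rho(b_i)\bigl(u_i(v,s,\bb_{-i})-u_i(v,\bb)\bigr)\bigr]\le0
\]
for all $i$, all continuous $\rho\ge0$, and all $s\in\bigcup_kB_k$. So, conditional on almost every $b_i$, no bid in a countable dense set is better than $b_i$. By continuity no bid is better, and the limit is an equilibrium of the original auction. Hence some $B'=B_k$ gives a restricted auction with loss $\ell'<\ell+\eta/2$.

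Let $\sigma$ be a distribution on $[\vl,\vh]\times(B')^n$ with marginal $F$, and let $L_1,\ldots,L_n$ be generators. Consider the expectation under $\sigma$ of the left side of \eqref{eq_dual}, with $L_i$ used for bidder $i$. Its infimum over generators is the loss of $\sigma$ if $\sigma$ is an equilibrium, and $-\infty$ otherwise. It is affine and continuous in each argument, and the set of $\sigma$ is convex and compact. By the minimax theorem \cite{sion58},
\[
\ell'=\inf_{L_1,\ldots,L_n}\int g_0\,dF,
\]
where $g_0(v)$ is the maximum of the left side over $\bb$. The integral is convex in $(L_1,\ldots,L_n)$. By symmetry it is invariant under permutations of the generators. Averaging, we may take them all equal. Choose $L$ with $\int g_0\,dF\le\ell+\eta/2$.

The function $g_0$ is a maximum of affine functions, so it is convex. In an equilibrium the double sum in \eqref{eq_dual} has nonpositive expectation, so the loss is at most $\E g_0(v)$. Applying this to a mixed Nash equilibrium with known value $v$, and using \eqref{eq_ir}, gives $g_0(v)\ge0$. Set $g=g_0+\eta/2$.
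\end{proof}

Both of our lower bounds use the following setup. Take a sequence of symmetric auctions, one for each $n$, and pass to a subsequence on which $\ell_n\ln n$ converges to its lower limit $A$. We may assume $A<\infty$. Apply Lemma \ref{dual} with $\eta=1/\ln^2n$ to get $g_n$, and restrict bids to the finite set it supplies. Lemma \ref{compact}, applied to $g_n\ln n$, gives two facts.
\begin{enumerate}
\item[(F1)] On each inner interval, $g_n$ and its Lipschitz constant are $O(1/\ln n)$.
\item[(F2)] If $\int_I dx/g_n\le(K+o(1))\ln n$ on every inner interval $I$, then $A\ge C(F)/K$. If moreover $K=1$ and $A=C(F)$, then $g_n\ln n\to h_F$ uniformly on inner intervals.
\end{enumerate}

For $x\ge\vl$, write $f(x)$ for the weight of the highest allowed bid that does not exceed $x$.

\begin{theorem}\label{main}
Fix a prior $F$.
\begin{enumerate}
\item[(a)] There are positive, increasing weight functions on $B=[\vl,\vh]$, with $r=0$, whose losses satisfy $\ell_n\ln n\to C(F)$.
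\item[(b)] Every sequence of quasi-proportional auctions has $\liminf\ell_n\ln n\ge C(F)$.
\item[(c)] If quasi-proportional auctions with weight functions $f_n$ have $\ell_n\ln n\to C(F)$, then for all $\vl<x<y<\vh$,
\[
\frac{\ln f_n(y)-\ln f_n(x)}{\ln n}\ \longrightarrow\ \int_x^y\frac{dt}{h_F(t)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first construct the weight functions for (a). Let $h$ be positive, convex, and Lipschitz on $[\vl,\vh]$, with $\int dx/h=1$. Put $g=h/c$, where $c=\ln n-2\ln\ln n$. Then $f\le n/\ln^2n$, and Theorem \ref{upper} gives
\begin{equation}\label{eq_achieve}
\ell_n\le\frac1c\int h\,dF+O\!\left(\frac1{\ln^2n}\right).
\end{equation}
Such functions approach the infimum $C(F)$. Indeed, for small $\eta>0$, take the maximum of zero and the supporting lines of $h_F$ at points of $[\vl+\eta^2,\vh-\eta^2]$, and add $\eta$. The result $h$ is positive, convex, and Lipschitz, with $\int h\,dF\le C(F)+\eta$ and $\int dx/h\le1+2\eta$. Rescale it and let $\eta\to0$ slowly with $n$. This gives $\limsup\ell_n\ln n\le C(F)$, so (a) will follow from (b).

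For (b) and (c), use the setup above and drop the subscript $n$. Fix $\vl<x<y<\vh$. All statements below hold for large $n$.

\medskip\noindent\textit{Step 1: the weights must grow quickly.}
Fix $x'\in(\vl,x)$. If $f(x')=0$, then at known value $x'$ it is an equilibrium for everyone to bid $\min B$. Nothing is sold, so $x'\le g(x')$, contradicting (F1). Hence $f(x')>0$, and
\[
\pi(z)=\max_{b}f(b)(z-b)
\]
is positive for $z\in[x,y]$.

Let $b$ attain the maximum at $z$, and set
\[
m=z-b,\qquad S=r+(n-1)f(b),\qquad u=\pi(z)/S.
\]
Then $0<u\le m/(n-1)\le\vh/(n-1)$. Suppose the value is known to be $v=z+u$ and the other bidders all bid $b$. A bid $b'$ earns at most $u$ exactly when
\[
f(b')(v-b')\le u\bigl(f(b')+S\bigr),\quad\text{that is,}\quad f(b')(z-b')\le\pi(z).
\]
This holds for every $b'$, with equality at $b$. So it is an equilibrium for everyone to bid $b$.

The loss of this equilibrium is at least $m$. Therefore $m\le g(z+u)\le g(z)+o(1)\,m$, uniformly in $z$, by (F1). The function $\pi$ is piecewise linear with slope $f(b)$, so almost everywhere on $[x,y]$,
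\[
(\ln\pi)'(z)=\frac1m\ge\frac{1-o(1)}{g(z)}.
\]
For fixed $\eta\in(0,y-x)$ we have $\pi(x+\eta)\ge\eta f(x)$ and $\pi(y)\le\vh f(y)$. Hence
\begin{equation}\label{eq_fast}
\ln f(y)-\ln f(x)\ge(1-o(1))\int_{x+\eta}^y\frac{dz}{g(z)}-O(1).
\end{equation}
The same equilibrium, at $z=x$, leaves a fraction $r/(r+nf(b))$ unsold. Its loss is at least $x$ times this fraction and tends to zero. So
\begin{equation}\label{eq_r}
r\le nf(x).
\end{equation}

\medskip\noindent\textit{Step 2: the weights cannot grow by much more than a factor of $n$.}
Fix $v_0\in(\vl,x)$ and $v_1\in(y,\vh)$, and put
\[
\gamma=\frac{x-v_0}{2},\qquad \mu=\frac{\gamma}{2(\vh+\gamma)},\qquad M=\frac{2(\vh+2\gamma)}{\gamma}.
\]
Let the value be $v_1$ with probability $\mu$ and $v_0$ otherwise. Bidder 1 observes it, and the others observe nothing. This finite game has a mixed equilibrium. In it, the total weight $S$ of bidders $2,\ldots,n$ is independent of the value. Let $P=\Pr[S>Mnf(x)]$.

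At value $v_0$, bidder 1 never makes a bid above $v_0$ that has positive weight. Consider the event that $v=v_0$ and $S>Mnf(x)$. By \eqref{eq_r}, the auctioneer and all bids up to $x$ have total weight at most $2nf(x)$. So at least a fraction $1-2/M$ of the item goes to uninformed bidders at prices above $x$. The total utility of the uninformed bidders is then at most
\[
\frac2M\,\vh-\left(1-\frac2M\right)2\gamma=-\gamma.
\]
Off this event it is at most $\vh$. Its expectation is nonnegative, so $(1-\mu)P\le\vh/(\vh+\gamma)=1-2\mu$. Thus $1-P\ge\mu$.

Bidder 1 could bid $\min B$ at value $v_0$, and the highest allowed bid up to $y$ at value $v_1$. By \eqref{eq_ir}, \eqref{eq_r}, and Lemma \ref{dual},
\[
\mu^2(v_1-y)\,\frac{f(y)}{f(y)+(M+1)nf(x)}\le\max\{g(v_0),g(v_1)\}.
\]
The right side tends to zero, so $f(y)\le(M+1)nf(x)$. That is,
\begin{equation}\label{eq_slow}
\ln f(y)-\ln f(x)\le\ln n+O(1).
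\end{equation}

\medskip\noindent\textit{Step 3: conclusion.}
Every inner interval has the form $[x+\eta,y]$. So \eqref{eq_fast} and \eqref{eq_slow} give the hypothesis of (F2) with $K=1$, proving (b).

For (c), let $\Delta_n(x,y)$ be the ratio in the statement. Choose the finite bid sets to contain the highest allowed bids up to $x$ and up to $y$, so that the restriction does not change $\Delta_n(x,y)$. By (F2), $g_n\ln n\to h_F$. Letting $\eta\to0$ in \eqref{eq_fast} and using \eqref{eq_slow},
\[
\int_x^y\frac{dt}{h_F}\le\liminf\Delta_n(x,y)\le\limsup\Delta_n(x,y)\le1
\]
for every interior pair $x<y$. Now take interior points $x'<x$ and $y'>y$. Since $\Delta_n$ is additive over adjacent intervals,
\[
\limsup\Delta_n(x,y)\le1-\int_{x'}^x\frac{dt}{h_F}-\int_y^{y'}\frac{dt}{h_F}.
\]
Let $x'\to\vl$ and $y'\to\vh$, and use $\int dt/h_F=1$.
\end{proof}

\section{Symmetric Monotone Auctions}

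A general allocation rule can do things that no weight function can. It can cap shares, sell only to the top few bidders, set a reserve price from the other bids, or adapt its steepness to them. We now show that, for symmetric monotone rules, all of this reduces the asymptotic loss by a factor of at most four.

The idea is to run the Markov chain with generator $L$ from Lemma \ref{dual} for an exponential time. Monotonicity forces the highest bid it reaches to have an exponentially decaying tail. On the other hand, no bidder can receive more than the whole item, and this forces the tail to stay above roughly $1/n$.

\begin{theorem}\label{general}
Fix a prior $F$. Every sequence of symmetric, monotone winners-pay auctions has
\[
\liminf_{n\to\infty}\ \ell_n\ln n\ \ge\ \frac{C(F)}4.
\]
\end{theorem}

\begin{proof}
Use the setup of Section \ref{sec_opt}, so that $B$ is finite, and drop the subscript $n$. Fix $\vl<x<y<z<\vh$, and $\delta>0$ such that $J=[x-\delta,z+\delta]$ is an inner interval. Let $\zeta=\max_J g/\delta$. By (F1), $\zeta\to0$, so assume $\zeta<1/4$. Since $g$ is convex and positive, it is $\zeta$-Lipschitz on $[x,z]$.

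\medskip\noindent\textit{Step 1: a test distribution.}
Fix a threshold $\tau\in[x,z]$ and a bid $t\le\tau$. Run the continuous-time chain with generator $L$ from $t$. Stop it when it first exceeds $\tau$, or when an independent exponential clock of rate $1/2$ rings, whichever comes first. Let $N(s)$ be the expected time spent at $s$ before stopping. For $s>\tau$, let $q(s)$ be the probability of stopping at $s$. Put
\[
\Phi=\sum_{s>\tau}q(s),\qquad D=\sum_{s>\tau}q(s)(s-\tau).
\]
The stopping position has distribution $\frac12N+q$. So $\sum_sN(s)=2(1-\Phi)>0$, and by Dynkin's formula, every function $\phi$ on $B$ satisfies
\begin{equation}\label{eq_dynkin}
\sum_sN(s)(L\phi)(s)=\frac12\sum_sN(s)\phi(s)+\sum_{s>\tau}q(s)\phi(s)-\phi(t).
\end{equation}

Let $\kappa=1/(2(1-\Phi))$, and draw all bids independently from the distribution $\nu=\kappa N$. It is supported on bids up to $\tau$. Define
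\[
w(s)=n\,\E\,a_1(s,b_2,\ldots,b_n),\qquad Q=\sum_s\nu(s)w(s),\qquad \bar R=\sum_s\nu(s)\,s\,w(s).
\]
By symmetry, $Q\le1$ is the expected total allocation and $\bar R$ is the expected revenue. Also $0\le w\le n$, and $w$ is nondecreasing by monotonicity.

Take the expectation of \eqref{eq_dual}, and apply \eqref{eq_dynkin} to $\phi(s)=(v-s)w(s)$. This gives $\Lambda(v)\le g(v)$ on $[\vl,\vh]$, where $\Lambda$ is the affine function
\[
\Lambda(v)=v-\bar R-\tfrac12(vQ-\bar R)+\kappa(v-t)w(t)-\kappa\sum_{s>\tau}q(s)(v-s)w(s).
\]
At $v=\tau$ it is a sum of four nonnegative terms:
\[
\Lambda(\tau)=\tau(1-Q)+\tfrac12(\tau Q-\bar R)+\kappa(\tau-t)w(t)+\kappa\sum_{s>\tau}q(s)(s-\tau)w(s).
\]
Each term is at most $g(\tau)$. Since $\tau\ge\delta$,
\begin{equation}\label{eq_terms}
Q\ge1-\zeta,\qquad \kappa\sum_{s>\tau}q(s)(s-\tau)w(s)\le g(\tau).
\end{equation}
Since $\Lambda(\tau)\ge0$ and $\Lambda(\tau+\delta)\le\zeta\delta$, the slope of $\Lambda$ is at most $\zeta$. That slope is $1-Q/2+\kappa w(t)-\kappa\sum_{s>\tau}q(s)w(s)$, so
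\begin{equation}\label{eq_slope}
\kappa\sum_{s>\tau}q(s)w(s)\ge\tfrac12-\zeta.
\end{equation}

\medskip\noindent\textit{Step 2: three consequences.}
First, $w\le n$ and \eqref{eq_slope} give $\kappa n\Phi\ge1/4$, so
\begin{equation}\label{eq_reach}
\Phi\ge\frac1{2n+1}.
\end{equation}
Second, for $s>\tau$ monotonicity gives $w(s)\ge Q$. So \eqref{eq_terms} implies
\[
D\le\frac{2(1-\Phi)}{1-\zeta}\,g(\tau).
\]
Third, $w(s)$ and $s-\tau$ are both nondecreasing. By Chebyshev's sum inequality,
\[
D\sum_{s>\tau}q(s)w(s)\le\Phi\sum_{s>\tau}q(s)(s-\tau)w(s).
\]
With \eqref{eq_terms} and \eqref{eq_slope}, this gives $D\le2\Phi\,g(\tau)/(1-2\zeta)$. Combining the two bounds on $D$,
\begin{equation}\label{eq_over}
D\le\frac{2}{1-2\zeta}\min\{\Phi,1-\Phi\}\,g(\tau).
\end{equation}

\medskip\noindent\textit{Step 3: the tail of the maximum.}
Now stop the chain only when the clock rings, and let $Y$ be the highest bid it visits. Then $\Phi=\Pr_t[Y>\tau]$, where the subscript is the starting bid. Define
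\[
H(t,\tau)=\E_t\bigl[(\min\{Y,z\}-\tau)^+\bigr],\qquad \beta=\frac2{1-4\zeta}.
\]
Note that $(1+\beta\zeta)\cdot2/(1-2\zeta)=\beta$. The strong Markov property and the memoryless clock give
\[
H(t,\tau)\le\sum_{s>\tau}q(s)\bigl[(s-\tau)+H(s,s)\bigr],
\]
and $H(s,s)=0$ for $s\ge z$.

Suppose $H(s,s)\le\beta g(s)$ for all bids $s\in(\tau,z)$. By the Lipschitz bound, $H(s,s)\le\beta g(\tau)+\beta\zeta(s-\tau)$ for all bids $s>\tau$. Then \eqref{eq_over} yields
\begin{equation}\label{eq_H}
H(t,\tau)\le(1+\beta\zeta)D+\beta\Phi g(\tau)\le\beta g(\tau)\bigl(\min\{\Phi,1-\Phi\}+\Phi\bigr).
\end{equation}
When $\tau$ is a bid and $t=\tau$, this gives $H(\tau,\tau)\le\beta g(\tau)$. By downward induction over the finitely many bids in $[x,z)$, the supposition always holds. So \eqref{eq_H} holds for all $\tau\in[x,z]$ and all bids $t\le\tau$.

Finally, start at $t=\min B$ and write $\Psi(\tau)=H(t,\tau)$. On $[x,z)$ this function is piecewise linear with slope $-\Pr_t[Y>\tau]$. By \eqref{eq_H},
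\[
\Psi(\tau)\le-2\beta\,g(\tau)\,\Psi'(\tau)
\]
almost everywhere. We have $\Psi(x)\le z$, and \eqref{eq_reach} at threshold $z$ gives $\Psi(y)\ge(z-y)/(2n+1)$. Therefore
\[
\int_x^y\frac{d\tau}{g(\tau)}\le2\beta\ln\frac{\Psi(x)}{\Psi(y)}\le2\beta\ln\frac{z(2n+1)}{z-y}=(4+o(1))\ln n.
\]
Apply (F2) with $K=4$.
\end{proof}

\section{Exponential and Power Weight Functions}

This section solves \eqref{eq_C} for several kinds of priors and compares the two families studied in \cite{wen15,bax15}. By Theorem \ref{main}, a constant $h_F$ corresponds to exponential weights, and $h_F(x)\propto x$ corresponds to power weights. A prior $F$ is a \emph{mean-preserving spread} of $G$ if $\int k\,dF\ge\int k\,dG$ for all continuous convex $k$.

\begin{theorem}\label{shapes}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $F$ has a positive density $\varphi$ on $(\vl,\vh)$ and $\varphi^{-1/2}$ is convex, as it is when $\varphi$ is log-concave. Then
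\[
\frac1{h_F}\propto\sqrt\varphi,\qquad C(F)=\left(\int\sqrt{\varphi(x)}\,dx\right)^2.
\]
\item[(b)] Let $h$ be affine and positive on $[\vl,\vh]$, and let $G$ have density proportional to $h^{-2}$ there. Then $h_F\propto h$ if and only if $F$ is a mean-preserving spread of $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Cauchy--Schwarz, $(\int\sqrt\varphi)^2\le\int h\varphi\cdot\int1/h$, with equality when $h\propto\varphi^{-1/2}$. This proves (a).

Suppose $F$ is a mean-preserving spread of $G$. Every $k\in\mathcal H$ is an increasing limit of continuous convex functions, so $\int k\,dF\ge\int k\,dG$, with equality for the affine function $h$. By (a), $h$ is a minimizer for $G$. Hence it is a minimizer for $F$.

Conversely, suppose $h$ is a minimizer for $F$, and let $k$ be continuous and convex on $[\vl,\vh]$. Differentiate the product in \eqref{eq_C} along $h+\eta k$ at $\eta=0^+$:
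\[
\int k\,dF\int\frac{dx}h\ \ge\ \int h\,dF\int\frac{k}{h^2}\,dx.
\]
The choices $k=\pm1$ show that $\int dx/h=\int h\,dF\int dx/h^2$. Dividing by this quantity gives $\int k\,dF\ge\int k\,dG$.
\end{proof}

So exponential weights are asymptotically optimal exactly when $F$ is a mean-preserving spread of the uniform distribution on $[\vl,\vh]$. For $\vl>0$, power weights are asymptotically optimal exactly when $F$ is a mean-preserving spread of the distribution with density proportional to $x^{-2}$. Other priors call for other shapes. For the density $2x$ on $[0,1]$, we get $C(F)=8/9$ and $f(y)/f(x)=n^{y^{3/2}-x^{3/2}+o(1)}$. For a decreasing log-concave density, the optimal $\ln f$ is steepest at low bids, a possibility raised in \cite{bax15}.

The two families are also the right choices when the prior is unknown.

\begin{corollary}\label{priorfree}
\leavevmode
\begin{enumerate}
\item[(a)] Among quasi-proportional auctions, the least worst-case loss over priors on $[0,1]$ is $(1+o(1))/\ln n$. Exponential weights attain it. Any weights that attain it have $f_n(y)/f_n(x)=n^{y-x+o(1)}$ for $0<x<y<1$.
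\item[(b)] Let $\vl>0$ and $\alpha=\vh/\vl$. Among quasi-proportional auctions, the least worst-case ratio of loss to expected value over priors on $[\vl,\vh]$ is $(1+o(1))\ln\alpha/\ln n$. Power weights on $B=[\vl,\vh]$ with $p=(\ln n-2\ln\ln n)/\ln\alpha$ attain it.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), combine Corollary \ref{exp} with Theorem \ref{main} for the uniform prior, which has $h_F=1$ and $C(F)=1$. For (b), the upper bound is \eqref{eq_achieve} with $h(x)=x\ln\alpha$, whose error term does not depend on the prior. For the lower bound, the prior with density proportional to $x^{-2}$ has $C(F)=\E[v]\ln\alpha$, by Theorem \ref{shapes}.
\end{proof}

The weight functions above give positive weight to the lowest bid. That can be essential. The next theorem covers $e^{cx}-1$, the powers with $p\ge1$, and the power series proposed in \cite{bax15} when their coefficients are nonnegative. These allocation rules are discontinuous when all bids are zero, so we construct an equilibrium directly.

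\begin{theorem}\label{zero}
Let $v=1$ with probability $7/48$, and $v=0$ otherwise. Let $f$ be continuous and convex on $B=[0,1]$, with $f(0)=0$ and $f>0$ elsewhere, and let $r=0$. For every $n\ge2$, some equilibrium has loss at least $\E[v]/7$.
\end{theorem}

\begin{proof}
Start with a two-bidder game. Each bidder sees an independent fair bit. If both bits are zero, $v$ is $0$ or $1$ with equal probability. Otherwise $v=1$. So $\E v=7/8$, and the conditional mean $\hat v$ given both bits is $1/2$ or $1$. With bids restricted to $[1/6,1]$, utilities are continuous and a mixed equilibrium exists \cite{glicksberg52}.

No lower bid is better than $1/6$. To see this, let $0\le y\le1$. Convexity gives $f(y/6)\le yf(1/6)$, and the rival's weight is at least $f(1/6)$. So moving from $1/6$ to $y/6$ multiplies the share by at most $2y/(1+y)$. It multiplies the margin $\hat v-b$ by at most $(3-y)/2$. The product is at most one, because $(1-y)^2\ge0$. Hence the restriction on bids can be removed.

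A bidder with bit one can copy their own strategy for bit zero. This earns their payoff for bit zero, which is nonnegative, plus $\frac14\E[a_i\mid\text{both bits zero}]$. Multiplying by the probability $1/2$ of bit one and summing over both bidders shows that total utility is at least $1/8$.

Now take $n$ bidders. With probability $1/6$, bidders 1 and 2 are told to play this game. With probability $5/6$, the value is zero, they are told so, and they bid zero. The other bidders learn nothing and bid zero. Suppose one of them bids $b>0$ instead. In the second case they win the whole item and lose $b$. In the first case they gain at most $5b$: if $b\ge1/6$ then $1-b\le5b$, and if $b<1/6$ their share is at most $f(b)/(2f(1/6))\le3b$. So the deviation is not profitable. This equilibrium has $\E v=7/48$ and loss at least $1/48$.
\end{proof}

\section{Discussion}

For a bounded common value and many bidders, choosing a weight function reduces to a budgeting problem. The logarithm of the weight can rise by about $\ln n$ across the range of values. Where it rises slowly, bidders shade their bids. If it rises by much more in total, one informed bidder can take the item from the rest. The function $h_F$ is the best way to spend this budget, and an auctioneer's bid gives no first-order improvement.

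These results have limits. The optimality statements are asymptotic, and $1/\ln n$ decays slowly. The constant $C(F)$ is exact among quasi-proportional auctions. For all symmetric monotone rules we have shown only that the best constant lies between $C(F)/4$ and $C(F)$, and finding it remains open. Our weight functions also give a positive share to the lowest bid, so we rely on bidders being unable to enter under many identities.

A further direction is to add private components to the values. For exponential weights and arbitrary individual values in $[0,1]$, the proof of Theorem \ref{upper} still bounds the bidders' total expected utility by $1/W(n)$. But the allocation may then be inefficient, and the weight function would have to balance that loss against the two effects studied here.

\end{document}
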